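\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}\quad}

\title{Two-Layer Kolmogorov--Arnold Representations with Rectifiable Inner
and H\"older Outer Functions Need Superpolynomial Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov--Arnold networks, recently used as backbones for non-crossing
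survival quantiles, are named after a theorem that writes every continuous
function of $p$ variables with two layers and $2p+1$ hidden nodes. To turn such
a representation into an algebraic spline approximation rate, one needs H\"older
outer functions. We prove that they are unavailable at polynomial width when the
inner functions are continuous and of bounded variation, as in the classical
constructions. For all large $p$, some function of class
$C^{\lfloor p^{1/20}\rfloor}$ has no two-layer representation with at most
$p^{\log p/(20\log\log p)}$ nodes, such inner functions, and outer functions of
any positive H\"older exponent, even when both layers are adapted to it. If the
first layer also has the Lorentz--Sprecher form, a generic $C^{p-1}$ function
needs at least $2^{p-1}$ nodes, which excludes width $2p+1$ for every $p\ge5$.
The obstruction is one of width: in the general form, $8^p$ nodes suffice for all
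Lipschitz functions. As a consequence, for every fixed first layer within our
lower bound there is a survival model with continuously differentiable quantiles
in which the excess pinball risk, under bounded spline coefficients, decays more
slowly than every power of the outer grid size.
\end{abstract}

\section{Introduction}

Kolmogorov--Arnold networks (KANs) model a multivariate function through sums and
compositions of learned univariate splines \citep{liu}. \citet{huang} combine this
backbone with a monotone output module to estimate non-crossing quantiles of a
censored event time, a method they call KAN-CNQ. The architecture is motivated by
the theorem of \citet{kolmogorov}: every continuous function on $[0,1]^p$ is
exactly a two-layer network with $2p+1$ hidden nodes, and the first layer can be
fixed once and for all.

The theorem gives no control of the outer functions beyond continuity, and its
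relevance to learning has long been disputed for that reason \citep{girosi}.
Results that derive rates from it therefore assume the missing regularity
\citep{montanelli,lai21,lai24,liu,li}. For example, \citet{lai21} show that a grid
of size $G$ gives error $O(G^{-\alpha})$ when the outer function is
$\alpha$-H\"older, and they ask which targets have such moderate outer functions.

Unconditional guarantees take another route. The sieve of \citet{huang} refines
its first layer as the sample grows and spends $2^p$ hidden nodes on each product
gate, so it is far from the network in Kolmogorov's theorem. This raises the
question of whether a better choice of inner functions, perhaps tuned to the
target, would give H\"older outer functions at a width near $2p+1$. Counting
arguments cannot decide the question. For a small exponent, the H\"older functions
of one variable already have more metric entropy than the smooth functions of $p$
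variables.

We answer it for inner functions that are continuous and of bounded variation,
that is, rectifiable. Our contributions are threefold. First, we show that no width
polynomial in $p$ suffices, whatever the H\"older exponent and however the two
layers depend on the target. Second, we raise the bound to $2^{p-1}$ for the form
of Lorentz and Sprecher and for first layers whose edges have no affine relations.
Third, we translate the first bound into a lower bound on the excess risk of
KAN-CNQ with a fixed first layer. To show that width is the only obstruction in
the general form, we also give a short construction with $8^p$ nodes.

\section{Model and Motivation}

\subsection{Network Description}

A \emph{first layer} of width $W$ is a tuple $z=(z_1,\ldots,z_W)$ of \emph{nodes}.
Together with \emph{outer functions} $\Phi=(\Phi_1,\ldots,\Phi_W)$ it defines the
two-layer network
\begin{equation}\label{eq:net}
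 \cS_z\Phi(x)=\sum_{w=1}^W\Phi_w\{z_w(x)\},\qquad
 z_w(x)=\sum_{j=1}^p\phi_{wj}(x_j),\qquad x\in[0,1]^p .
\end{equation}
We call the $\phi_{wj}$ inner functions, or \emph{edges}. Only the values of
$\Phi_w$ on the range of $z_w$ matter, and we extend it by constants outside that
range when convenient.

For $0<\alpha<1$, $C^\alpha(E)$ is the Banach space of functions on $E$ with norm
$\|h\|_\infty+[h]_\alpha$, where $[h]_\alpha$ is the H\"older seminorm. For an
integer $k\ge1$, $C^k$ is the Banach space of $k$ times continuously
differentiable functions. A \emph{box} is a product of nondegenerate compact
intervals. A property is \emph{generic} if it holds outside a meagre set.

Given levels $0<\tau_1<\cdots<\tau_K<1$, a two-layer KAN-CNQ predictor
$h=(h_1,\ldots,h_K)$ estimates the conditional quantiles $q=(q_1,\ldots,q_K)$ of
$\log T$ given $X$. Its base output $h_1$ is an affine function of the second
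layer, and the other outputs add nonnegative increments to $h_1$. Absorbing the
affine head into the second layer gives $h_1=\cS_z\Phi$; we call these $\Phi_w$
the \emph{effective outer functions}. The risk is
\[
 \mathcal R(h)=\frac1K\sum_{i=1}^K\mathbb E\,\rho_{\tau_i}\{\log T-h_i(X)\},
 \qquad \rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}.
\]
Cubic splines with bounded coefficients on a uniform $G$-cell grid of a fixed
interval have Lipschitz constant $O(G)$. We therefore measure the resolution of
the second layer by its Lipschitz constant.

\subsection{Motivation: Why H\"older Outer Functions?}

H\"older continuity of the outer functions is what makes refinement of a uniform
grid converge at an algebraic rate. This leads to three questions.
\begin{enumerate}
\item[\textbf{(Q1)}] \textbf{Does Kolmogorov's theorem have a H\"older version of
comparable width?} We allow any positive exponent, any width polynomial in $p$,
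and inner functions chosen after the target is known.
\item[\textbf{(Q2)}] \textbf{If not, can additional width restore the regularity?}
\item[\textbf{(Q3)}] \textbf{Can a narrow quantile network attain an algebraic
rate by refining only its outer grid?} This is the scheme that a universal first
layer suggests.
\end{enumerate}

\section{Methodology}

\subsection{Existing Work}

Kolmogorov's inner functions are continuous and increasing. \citet{sprecher} and
\citet{lorentz} reduced the nodes to the form $\sum_j\lambda_j\phi_w(x_j)$, which
the constructive version of \citet{braun} also uses. \citet{fridman} made the
inner functions Lipschitz, and \citet{kahane} observed that this can be done by an
arc-length parametrization. For a first layer that serves all continuous targets,
the width $2p+1$ is minimal when $p\ge2$ \citep{sternfeld}.

Two obstructions to regularity are classical. The counting method of
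\citet{vitushkin} and \citet{kt} shows that, with Lipschitz inner functions, a
generic $C^k$ target has no outer functions of H\"older exponent $\alpha>k/p$. It
says nothing about smaller exponents. The theory of linear superpositions
\citep{vh} shows that fixed continuously differentiable nodes cannot represent all
analytic functions. It does not extend to Lipschitz nodes, by Fridman's theorem.
Neither obstruction depends on the width.

In the positive direction, \citet{sh} obtains a H\"older outer function with a
single node, using a monotone inner function that is discontinuous. \citet{song}
construct smooth approximate superpositions whose first layer changes with the
accuracy.

\paragraph{What is new relative to the classical obstructions.}
Our lower bounds cover every positive exponent, require no continuous
differentiability, and allow the inner functions to depend on the target. They
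must involve the width, because their conclusion is false at width $8^p$. The
local step of the proof adapts a familiar principle: the terms of a smooth sum of
ridge functions in distinct directions inherit regularity from the sum
\citep{buhmann}. Here the nodes need not have distinct directions at any point.
The main work is to separate them by a halving argument and to close the resulting
estimate on a fixed domain.

\subsection{Separated Families of Nodes}\label{sec:sep}

Suppose that the edges are continuous and of bounded variation.

\paragraph{Arc length.}
Following Kahane, let $\sigma_j$ be the inverse of the continuous increasing map
$x\mapsto x+\sum_w\TV(\phi_{wj};[0,x])$. Then $\sigma_j$ and all
$\phi_{wj}\circ\sigma_j$ are $1$-Lipschitz. Write
$\sigma=(\sigma_1,\ldots,\sigma_p)$. In the lower-bound proofs we work in the new
coordinates and keep the names $\phi_{wj}$ and $z_w$. Thus the edges are Lipschitz,
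and a $C^1$ target $f$ becomes the Lipschitz function $f\circ\sigma$.

\paragraph{Stable boxes.}
A box $Q=\prod_jI_j$ is \emph{stable} if every combination $\sum_wc_w\phi_{wj}$
that is constant on a nondegenerate subinterval of $I_j$ is constant on all of
$I_j$. Stable boxes exist: choose each $I_j$ to maximize the dimension of the space
of vectors $c$ for which the combination is constant on $I_j$. Stability passes to
sub-boxes, to subsets of the nodes and to subsets of the coordinates. For a set $J$
of coordinates, put $Q_J=\prod_{j\in J}I_j$ and
$z_{w,J}=\sum_{j\in J}\phi_{wj}$.

\paragraph{Separation.}
On a stable box, write $v\sim_Jw$ if there is one number $c\ne0$ such that
$\phi_{vj}-c\phi_{wj}$ is constant on $I_j$ for every $j\in J$. This is an
equivalence relation. Define
\[
 d_J(v,w)=\min\{|S|:S\subset J,\ v\sim_{J\setminus S}w\}.
\]
A set of nodes is \emph{$L$-separated on $J$} if none of its edges in the
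coordinates $J$ is constant, and every pair satisfies $d_J=0$ or $d_J\ge L$.

A separated family with fewer than $2^{L-1}$ members cannot hide roughness by
cancellation. Each coordinate can be used to halve a class of nodes with parallel
gradients, so eventually one node has a direction of its own. Averaging along its
level sets then recovers its outer function from the network. A general first
layer need not be separated, but it can be covered by separated families on
disjoint groups of coordinates.

\section{Theoretical Guarantees}

We use the following assumptions on the first layer.
\begin{itemize}
\item[(A1)] Every $\phi_{wj}$ is continuous and of bounded variation on $[0,1]$.
\item[(A2)] One of the following holds.
 \begin{itemize}
 \item[(a)] \emph{Lorentz--Sprecher form}: $\phi_{wj}=\lambda_j\phi_w$ for real
 numbers $\lambda_j$ and functions $\phi_w$.
 \item[(b)] \emph{No affine relations}: no edge is constant on a nondegenerate
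 interval, and neither is $\phi_{vj}-c\phi_{wj}$ for any $j$, any $v\ne w$ and any
 real $c$.
 \end{itemize}
\end{itemize}
Assumption (A1) covers all continuous monotone and all Lipschitz inner functions.
Assumption (A2) is used only in Theorem~\ref{thm:exp}.

Call $f$ \emph{inaccessible} to $z$ if both of the following hold.
\begin{itemize}
\item[(I1)] There is no representation $f=\cS_z\Phi$ in which the $\Phi_w$ are
H\"older continuous with a positive exponent.
\item[(I2)] For every $a>0$ there is $c>0$ such that
$\|f-\cS_z\Phi\|_\infty\ge c\Lambda^{-a}$ whenever $\Lambda\ge1$ and all $\Phi_w$
are $\Lambda$-Lipschitz.
\end{itemize}

\begin{theorem}[Superpolynomial width is necessary]\label{thm:main}
Let $W,k,d$ be positive integers, put $L=\lfloor\log_2W\rfloor+2$, and suppose that
\begin{equation}\label{eq:cond}
 p\ge kL^{2d+2}\lceil W^{1/d}\rceil .
\end{equation}
Then there is $f\in C^k([0,1]^p)$ that is inaccessible to every first layer of width
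at most $W$ satisfying {\rm(A1)}. For all sufficiently large $p$, one may take
\[
 k=\lfloor p^{1/20}\rfloor,\qquad
 W=\Big\lfloor\exp\Big\{\frac{(\log p)^2}{20\log\log p}\Big\}\Big\rfloor .
\]
\end{theorem}

\begin{theorem}[Exponential width under (A2)]\label{thm:exp}
Let $p\ge2$ and $1\le k\le p-1$. A generic $f\in C^k([0,1]^p)$ is inaccessible to
every first layer of width less than $2^{p-1}$ satisfying {\rm(A1)} and {\rm(A2)}.
This includes width $2p+1$ for every $p\ge5$.
\end{theorem}

When the first layer is fixed before the target, the failure already occurs for
polynomials.

\begin{corollary}[Monomials]\label{cor:mono}
Let $z$ be a first layer as in Theorem~\ref{thm:main} or Theorem~\ref{thm:exp}, and
let $0<\alpha\le1$. Some monomial is not of the form $\cS_z\Phi$ with
$\alpha$-H\"older $\Phi_w$.
\end{corollary}

The proofs combine a regularity estimate for separated families
(Appendix~\ref{app:tech}) with an entropy comparison and a covering lemma
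(Appendix~\ref{app:lower}). The next result shows that a restriction on the width
cannot be omitted from Theorem~\ref{thm:main}. We have not optimized its exponent.

\begin{theorem}[Exponential width is sufficient]\label{thm:upper}
For every $p$ there is a first layer $z$ of width $8^p$ satisfying {\rm(A1)} such
that every Lipschitz function on $[0,1]^p$ equals $\cS_z\Phi$ with outer functions of
H\"older exponent $1/\{6(p+3)^2\}$.
\end{theorem}

Let $W^\star(p)$ be the least width at which every $C^1$ function has a representation
\eqref{eq:net} with inner functions satisfying (A1) and H\"older outer functions. For
large $p$ we obtain
\begin{equation}\label{eq:range}
 p^{\log p/(20\log\log p)}<W^\star(p)\le8^p .
\end{equation}

\begin{corollary}[Excess risk with a fixed first layer]\label{cor:risk}
Let $f$ and $W$ be as in Theorem~\ref{thm:main}, and fix a first layer of width at most
$W$ satisfying {\rm(A1)}. Let $\log T=f(X)+\varepsilon$, where $\varepsilon$ is uniform
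on $[-\tau_1,1-\tau_1]$ and independent of $X$. There is a law of $X$ on $[0,1]^p$ with
the following property. For every $a>0$ there is $c>0$ such that, for all $\Lambda\ge1$,
\[
 \mathcal R(h)-\mathcal R(q)\ge c\Lambda^{-a}
\]
for every two-layer KAN-CNQ predictor $h$ with this first layer and
$\Lambda$-Lipschitz effective outer functions.
\end{corollary}

The true quantiles here are $q_i=f+\tau_i-\tau_1$, so they are of class $C^k$ and have
constant positive gaps. Nevertheless, if the outer grid size and the effective
coefficients grow at most polynomially in the sample size $N$, no estimator in this
class has excess risk $O_{\mathbb P}(N^{-a})$ for any $a>0$. This is so even without
censoring. Theorem~\ref{thm:upper} and Corollary~\ref{cor:risk} are proved in
Appendix~\ref{app:upper}.

\begin{remark}[Scope of the results]\label{rem:scope}
The results concern two layers. Continuity in (A1) is necessary, by the example of
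\citet{sh}; we make no claim about continuous edges of infinite variation.
Condition~\eqref{eq:cond} excludes width $2p+1$ only for very large $p$, whereas
Theorem~\ref{thm:exp} applies from $p=5$. The construction in Theorem~\ref{thm:upper}
is not claimed to satisfy (A2). The constants in (I2), and the covariate law in
Corollary~\ref{cor:risk}, depend on the first layer, and that law need not have a
density. Thus the results do not limit sieves whose first layer changes with $N$,
such as that of \citet{huang}.
\end{remark}

\section{Discussion}

We return to the three questions, always under (A1). \textbf{(Q1)} The linear width in
Kolmogorov's theorem depends on the roughness of the outer functions. Once any H\"older
modulus is required, the width must exceed every polynomial in $p$, and under (A2) it
must be at least $2^{p-1}$. In particular, for $p\ge5$ the Kolmogorov--H\"older classes
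of \citet{lai21,lai24}, taken over all exponents and all continuous monotone inner
functions, together contain only a meagre part of $C^{p-1}$. \textbf{(Q2)} Exponential
width restores H\"older regularity. \textbf{(Q3)} In high dimension, a quantile network of
polynomial width needs to change its first layer with the sample size in order to have
an algebraic rate for all covariate laws, unless its outer Lipschitz constants grow
faster than every power of the sample size.

Two problems remain open. The first is to close the gap in~\eqref{eq:range}. The loss
in our lower bound comes from Lemma~\ref{lem:cover}, which handles nodes that differ in
only a few coordinates. The second is whether a single $C^\infty$ function can be
inaccessible to all first layers of polynomial width satisfying (A1).
Corollary~\ref{cor:mono} treats only one first layer and one exponent at a time.

\appendix

\section{Technical Result}\label{app:tech}

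For a positive function $m$ on $(0,\infty)$, write
$[h]_m=\sup_{x\ne x'}|h(x)-h(x')|/m(|x-x'|)$, with the supremum taken over the domain
of $h$.

\begin{proposition}[Regularity estimate]\label{prop:reg}
Let $|J|\ge L\ge2$ and $1\le W<2^{L-1}$. Let $z_1,\ldots,z_W$ be nodes with Lipschitz
edges on a stable box $Q\subset\R^J$. Assume that no edge is constant and that
$d_J(v,w)\ge L$ for $v\ne w$. Then there are compact intervals $E_1,\ldots,E_W$ such that
\[
 \Omega=\{x\in Q:z_w(x)\in E_w\text{ for all }w\}
\]
has nonempty interior and the following holds. For $0<\alpha\le\gamma<1$ there is
$C<\infty$ such that
\begin{equation}\label{eq:apriori}
 \max_w[\Phi_w]_m\le C\Big\{\big[(\cS_z\Phi)|_\Omega\big]_m+\max_w\|\Phi_w\|_\infty\Big\}
\end{equation}
for all $\Phi_w\in C^\alpha(E_w)$ and all moduli
$m(\rho)=\rho^\gamma+\delta\rho^\alpha$ with $0<\delta\le1$.
\end{proposition}

\begin{proof}
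Label one coordinate $0$ and let $J'$ be the set of the others. Write
$x=(s,y)\in I_0\times Q'$ and
\[
 z_w(s,y)=\phi_{w0}(s)+u_w(y).
\]
Call a value of the $j$th coordinate \emph{regular} if it is interior and all
$\phi_{wj}$ are differentiable there. Call $y$ regular if all its coordinates are. Each
$u_w$ is differentiable at a regular $y$. We use repeatedly that a nonconstant
combination of the edges in one coordinate has nonzero derivative at some regular
value in every subinterval. This follows from stability and absolute continuity.

\step{Step 1: isolating a node.}
Say that a regular $y$ \emph{isolates} $w$ in a set $\cA$ of nodes if $w\in\cA$,
$\nabla u_w(y)\ne0$, and no $\nabla u_v(y)$ with $v\in\cA\setminus\{w\}$ is a nonzero
multiple of $\nabla u_w(y)$. We claim that, for every nonempty $\cA$, the interior of
every sub-box of $Q'$ contains a point that isolates some member of $\cA$.

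Fix the coordinates of $y$ one at a time. Give the first a regular value at which some
member of $\cA$ has nonzero derivative, and let $\cA_1$ be the set of all such members.
After $i$ coordinates have been fixed, consider the partial gradients in those
coordinates. We maintain a set $\cA_i$ with $|\cA_i|\le2^{1-i}W$ that consists of all
members of $\cA$ whose partial gradient is a nonzero multiple of a given nonzero vector.

Suppose that $\cA_i$ contains distinct nodes $v$ and $w$, and that the partial gradient of
$v$ is $c$ times that of $w$. From $2\le2^{1-i}W<2^{L-i}$ we get $i\le L-2$. The fixed
coordinates together with coordinate $0$ thus number at most $L-1$. Since
$d_J(v,w)\ge L$, the function $\phi_{vj}-c\phi_{wj}$ is nonconstant for some unused
$j\in J'$. Give $y_j$ a regular value at which its derivative is nonzero. Then $\cA_i$
splits into at least two classes of proportional partial gradients, and we let
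$\cA_{i+1}$ be a smallest one. The process ends with a single node. Any regular values of
the remaining coordinates complete the proof of the claim.

There are finitely many pairs $(\cA,w)$. Replace $Q'$ by a sub-box whose interior realizes
as few pairs as possible. Each pair that is still realized is then realized on a dense
set. Applying the claim $W$ times, we can number the nodes so that, for every $w$,
\begin{equation}\label{eq:dense}
 \text{the points that isolate $w$ in $\{w,w+1,\ldots,W\}$ are dense in $Q'$.}
\end{equation}

\step{Step 2: choosing the intervals.}
We first show that, for $v\ne w$, every sub-box of $Q'$ contains a regular interior point at
which $\nabla u_v$ and $\nabla u_w$ are linearly independent. Here $W\ge2$, so $L\ge3$ and
$|J'|\ge2$. Suppose that there is no such point. Take a regular $y$ in the sub-box at which
every entry of $\nabla u_w$ is nonzero, and write $\nabla u_v(y)=c\nabla u_w(y)$. Changing
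one coordinate of $y$ leaves another entry of both gradients unchanged, so the same $c$
applies at the new point. Hence $\phi_{vj}'=c\phi_{wj}'$ almost everywhere on the $j$th side
of the sub-box, for every $j\in J'$. Since no edge is constant, $c\ne0$. Stability now gives
$v\sim_{J'}w$, contrary to $d_J(v,w)\ge L$.

Consider the $2W$ functions $\pm u_w$. It follows that any two of them order some pair of
points strictly oppositely within any nonempty open set. For $u_w$ and $-u_w$, this holds
because $u_w$ is not constant on any open set.

Write $\phi_{w0}(I_0)=[a_w,b_w]$. The level sets of $\phi_{w0}$ are nowhere dense. We can
therefore find an interior point $s_0$ of $I_0$ and $\theta>0$ with
$a_w+\theta<\phi_{w0}(s_0)<b_w-\theta$ for all $w$. Let $U\subset Q'$ be a nonempty open set
on which every $u_w$ oscillates by less than $\theta$.

Among the nonempty finite sets $Y\subset U$ on which every $u_w$ is injective, choose one for
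which the functions $\pm u_w$ have as many distinct maximizers as possible. Suppose that two of
these functions share a maximizer $y$. Replace $y$ by two points that they order oppositely,
so close to $y$ that all comparisons with the rest of $Y$ are unchanged. A further small
perturbation makes every $u_w$ injective. The number of distinct maximizers has increased,
which is a contradiction. Hence there are points $y_w^\pm\in U$ with
\[
 u_w(y_w^-)<u_w(y_w^+),\qquad
 u_w(y_w^-)<u_w(y_v^\pm)<u_w(y_w^+)\quad(v\ne w).
\]
These conditions are open. By~\eqref{eq:dense} we may thus assume that both $y_w^+$ and
$y_w^-$ isolate $w$ in $\{w,\ldots,W\}$.

Put $\Sigma_w^\pm=I_0\times\{y_w^\pm\}$ and $E_w=[a_w+u_w(y_w^-),\,b_w+u_w(y_w^+)]$. Then
\begin{equation}\label{eq:trap}
 E_w=z_w(\Sigma_w^-)\cup z_w(\Sigma_w^+),\qquad
 z_v(\Sigma_w^\pm)\subset\operatorname{int}E_v\quad(v\ne w).
\end{equation}
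The first identity uses $b_w-a_w>\theta$. Also, $z_w(s_0,y)\in\operatorname{int}E_w$ for all
$y\in U$ and all $w$, so $\Omega$ has nonempty interior.

\step{Step 3: averaging along a level set.}
Write $F=(\cS_z\Phi)|_\Omega$, $N_w=[\Phi_w]_m$ and $\bar N=\max_wN_w$. These numbers are finite
because $\delta>0$. The modulus is increasing and satisfies
$m(\lambda\rho)\le\max(\lambda^\alpha,\lambda^\gamma)\,m(\rho)$. Let $M\ge1$. In the rest of
the proof, constants $C$ do not depend on $M$, $\delta$ or $\Phi$.

Fix $w$ and $y\in\{y_w^+,y_w^-\}$, and evaluate all gradients at $y$. Choose a vector $e$ with
$\langle\nabla u_w,e\rangle=1$. Because $y$ isolates $w$, there is a vector
$\xi\perp\nabla u_w$ that is not orthogonal to any nonzero $\nabla u_v$ with $v>w$. Put
$\kappa_v=\langle\nabla u_v,\xi\rangle$ and $\beta_v=\langle\nabla u_v,e\rangle$.

Let $s\in I_0$, $t_v=z_v(s,y)$ and $t=t_w$, and let $\rho>0$ satisfy
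$[t-\rho,t+2\rho]\subset E_w$. For $r\in[0,M]$ and $\epsilon\in\{0,1\}$, define
\[
 x(r,\epsilon)=\big(s,\ y+\rho(r\xi+\epsilon e)\big).
\]
By differentiability at $y$, there is $\rho_0(M)>0$ such that, for $\rho\le\rho_0(M)$,
\begin{equation}\label{eq:lin}
 \big|z_v\{x(r,\epsilon)\}-t_v-\rho(r\kappa_v+\epsilon\beta_v)\big|\le\rho/M
 \qquad\text{for all }v,r,\epsilon .
\end{equation}
The left side does not depend on $s$, because the nodes are additive. By~\eqref{eq:trap} we
may decrease $\rho_0(M)$ so that $x(r,\epsilon)\in\Omega$ and every argument of $\Phi_v$ below
lies in $E_v$. One value of $\rho_0(M)$ serves all $2W$ points $y_w^\pm$.

Average the bound $|F\{x(r,1)\}-F\{x(r,0)\}|\le C[F]_m\,m(\rho)$ over $r$ and
use~\eqref{eq:lin}. This gives
\[
 \Big|\sum_vA_v\Big|\le C\big([F]_m+M^{-\alpha}\bar N\big)m(\rho),
\]
where
\[
 A_v=\frac1M\int_0^M\big[\Phi_v\{t_v+\rho(r\kappa_v+\beta_v)\}-\Phi_v(t_v+\rho r\kappa_v)\big]\,dr .
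\]
We have $A_w=\Phi_w(t+\rho)-\Phi_w(t)$, and $|A_v|\le CN_v\,m(\rho)$ for $v<w$. If $v>w$ and
$\nabla u_v=0$, then $A_v=0$. For the remaining $v>w$ we have $\kappa_v\ne0$. Put
$\psi(r)=\Phi_v(t_v+\rho r\kappa_v)$ and $b=\beta_v/\kappa_v$. Then
\[
 A_v=\frac1M\int_0^M\{\psi(r+b)-\psi(r)\}\,dr=\frac1M\int_0^b\{\psi(r+M)-\psi(r)\}\,dr ,
\]
so that $|A_v|\le CM^{\gamma-1}\bar N\,m(\rho)$. Set $\eta_M=M^{-\alpha}+M^{\gamma-1}$. We conclude that
\begin{equation}\label{eq:local}
 |\Phi_w(t+\rho)-\Phi_w(t)|\le C\Big([F]_m+\sum_{v<w}N_v+\eta_M\bar N\Big)m(\rho).
\end{equation}
By~\eqref{eq:trap}, this holds for all $t$ and $\rho\le\rho_0(M)$ with
$[t-\rho,t+2\rho]\subset E_w$.

\step{Step 4: conclusion.}
Let $[t,t+\rho]\subset E_w$ with $\rho\le\rho_0(M)$. Cut this interval at the points
$t+2^{-i}\rho$ and $t+\rho-2^{-i}\rho$, $i\ge1$. Each piece, tripled about its centre, stays in
$[t,t+\rho]$, so~\eqref{eq:local} applies to it. Since $\Phi_w$ is continuous and
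$\sum_im(2^{-i}\rho)\le Cm(\rho)$, inequality~\eqref{eq:local} holds for $[t,t+\rho]$ itself with a
larger constant. For $\rho>\rho_0(M)$ we use $m(\rho)\ge\rho_0(M)^\gamma$. Thus
\[
 N_w\le C\Big([F]_m+\sum_{v<w}N_v+\eta_M\bar N\Big)+2\rho_0(M)^{-\gamma}\|\Phi_w\|_\infty .
\]
Induction on $w$ gives
\[
 \bar N\le C\Big\{[F]_m+\eta_M\bar N+\rho_0(M)^{-\gamma}\max_w\|\Phi_w\|_\infty\Big\}.
\]
Choose $M$ with $C\eta_M\le1/2$ and absorb the middle term. This proves~\eqref{eq:apriori}.
\end{proof}

We use the following standard lemma \citep{peetre}. Let $\cS:\mathcal X\to\mathcal Y$ be a bounded
operator and $\iota:\mathcal X\to\mathcal Z$ a compact operator between Banach spaces. If
$\|x\|\le C(\|\cS x\|+\|\iota x\|)$ for all $x$, then $\cS$ has closed range.

\begin{corollary}[Self-improvement]\label{cor:improve}
Assume the conditions of Proposition~\ref{prop:reg}, and let $0<\alpha\le\gamma<1$. Let $g$ be a
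Lipschitz function in the $C^\alpha(Q)$-closure of $\{\cS_z\Phi:\Phi_w\in C^\alpha(\R)\}$. Then, on
some sub-box of $Q$, $g=\cS_z\Phi$ with all $\Phi_w\in C^\gamma(\R)$.
\end{corollary}

\begin{proof}
The operator $\cS_z:\prod_wC^\alpha(E_w)\to C^\alpha(\Omega)$ is bounded, and the embedding
$C^\alpha(E_w)\to C(E_w)$ is compact. By~\eqref{eq:apriori} with both exponents equal to $\alpha$,
the operator has closed range. Hence $g|_\Omega=\cS_z\Phi$ for some $\Phi_w\in C^\alpha(E_w)$. Now
apply~\eqref{eq:apriori} with the exponents $\alpha$ and $\gamma$. Its right side is bounded
uniformly in $\delta$, because $[g]_m\le[g]_\gamma<\infty$. Letting $\delta\to0$ gives
$\Phi_w\in C^\gamma(E_w)$. Extend the $\Phi_w$ by constants and take a box inside $\Omega$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:exp}}\label{app:lower}

\subsection{Hard functions and annihilating functionals}

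Fix $k\ge1$ and put $\gamma=(2k+1)/(2k+2)$, so that $1/\gamma<(k+1)/k$. The \emph{mixed difference}
of a function over a box is the alternating sum of its values at the vertices. For a set $H$ of
coordinates, call $g\in C^k([0,1]^H)$ \emph{hard} if it has the following two properties.
\begin{itemize}
\item[(H1)] Its mixed difference over every box with rational vertices is nonzero.
\item[(H2)] Let $J\subset H$ with $|J|>k$, fix the other coordinates at rational values, and let
$R\subset[0,1]^J$ be a box. Then the restriction of $g$ to $R$ is not a network~\eqref{eq:net} of
any finite width with edges of bounded variation and outer functions in $C^\gamma(\R)$.
\end{itemize}
The next lemma is the classical entropy argument \citep{kt}, carried out in $L^1$.

\begin{lemma}\label{lem:hard}
A generic $g\in C^k([0,1]^H)$ is hard.
\end{lemma}

\begin{proof}
Property (H1) fails only on a countable union of closed hyperplanes. In (H2) it suffices to consider
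rational boxes. Fix $J$, the rational values, a rational box $R$ and an integer $n$. Let $\mathcal E$
be the set of networks on $R$ whose width, edge suprema, edge variations and outer $C^\gamma$ norms
are all at most $n$. There are countably many such choices, so it is enough to show that the functions
$g$ whose restriction lies in $\mathcal E$ form a nowhere dense set.

Replace each edge by a step function on $r$ equal cells with values in $r^{-1}\Z$, at an $L^1$ cost
$O(1/r)$. By Jensen's inequality, this changes the network by $O(r^{-\gamma})$ in $L^1(R)$. The outer
functions are needed only on a bounded interval, where such step functions approximate them uniformly
within $O(r^{-\gamma})$. The resulting cover has logarithmic size $O(r\log r)$. Hence $\mathcal E$ and
its $L^1$-closure have $\epsilon$-entropy $O\{\epsilon^{-1/\gamma}\log(1/\epsilon)\}$.

Now take any ball in $C^k([0,1]^H)$. Place order $h^{-|J|}$ disjoint smooth bumps of width $h$ and
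height $ch^k$ in $R$, depending only on the coordinates $J$. For small $c$, adding any subset of them to
the centre of the ball gives a member of the ball. By the Varshamov--Gilbert bound, the ball thus contains
$\exp(c'h^{-|J|})$ functions whose restrictions are $c'h^k$-separated in $L^1(R)$. The restrictions
therefore have $\epsilon$-entropy at least of order $\epsilon^{-|J|/k}$. Since $|J|/k>1/\gamma$, they
cannot all lie in the closure of $\mathcal E$.
\end{proof}

From now on, fix a first layer satisfying (A1), its arc-length map $\sigma$, and a stable box $Q$ as in
Section~\ref{sec:sep}. Edges are regarded as functions on the sides of $Q$.

\begin{lemma}[Annihilating one family]\label{lem:kill}
Let $g\in C^k([0,1]^H)$ be hard, let $L\ge2$, and let $\cA$ be a nonempty set of fewer than $2^{L-1}$
nodes. Suppose that either
\begin{itemize}
\item[\rm(a)] every node of $\cA$ has a constant edge in some coordinate of $H$, or
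\item[\rm(b)] $\cA$ is $L$-separated on some $J\subset H$ with $|J|\ge\max(L,k+1)$.
\end{itemize}
Then, for every $\alpha\in(0,1/2]$, there is a bounded linear functional $\mu$ on $C^\alpha(Q_H)$ such that
\[
 \mu(g\circ\sigma)=1,\qquad \mu(\Phi\circ z_{w,H})=0\quad\text{for all }w\in\cA,\ \Phi\in C^\alpha(\R).
\]
\end{lemma}

\begin{proof}
In case (a), take the mixed difference over a sub-box of $Q_H$ whose image under $\sigma$ is rational. It
vanishes on every function that does not depend on one of the coordinates. By (H1) it is nonzero on
$g\circ\sigma$, and we normalize it.

In case (b), freeze the coordinates in $H\setminus J$ at points whose images under $\sigma$ are rational.
Nodes in the same $\sim_J$-class are affine functions of one another on $Q_J$, so we keep one from each
class. Proposition~\ref{prop:reg} applies to these representatives. Suppose that the restriction of
$g\circ\sigma$ to $Q_J$ lay in the closed span of the functions $\Phi\circ z_{w,J}$ in $C^\alpha(Q_J)$.
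Corollary~\ref{cor:improve} would represent it on a sub-box with outer functions in $C^\gamma(\R)$. In the
original coordinates this contradicts (H2). The Hahn--Banach theorem now gives a functional on
$C^\alpha(Q_J)$ that vanishes on the span and equals one on the restriction of $g\circ\sigma$. Compose it
with the restriction map.
\end{proof}

\begin{lemma}[From functionals to inaccessibility]\label{lem:inacc}
Let $f\in C^1([0,1]^p)$. Suppose that, for every $\alpha\in(0,1/2]$, there is a bounded linear functional
$\mu$ on $C^\alpha(Q)$ with $\mu(f\circ\sigma)=1$ and $\mu(\Phi\circ z_w)=0$ for all $w$ and all
$\Phi\in C^\alpha(\R)$. Then $f$ is inaccessible to $z$, and the conclusion of Corollary~\ref{cor:mono}
holds.
\end{lemma}

\begin{proof}
Property (I1) is immediate, since a H\"older exponent can always be lowered. For (I2), put
$h=f\circ\sigma-\cS_z\Phi$ on $Q$ and assume $\|h\|_\infty\le1$. We have $\Lip(h)\le C\Lambda$, and therefore
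\[
 1=\mu(h)\le C\|h\|_{C^\alpha(Q)}\le C\|h\|_\infty^{1-\alpha}\Lambda^\alpha .
\]
Thus $\|h\|_\infty\ge c\Lambda^{-\alpha/(1-\alpha)}$, and $\alpha$ can be arbitrarily small. Finally,
$P\mapsto\mu(P\circ\sigma)$ is a nonzero bounded functional on $C^1([0,1]^p)$. Polynomials are dense in that
space, so the functional is nonzero on some monomial. That monomial has no $\alpha$-H\"older outer functions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

Let $H=J=\{1,\ldots,p\}$ and $L=p$, and let $f$ be hard. By Lemmas~\ref{lem:hard} and~\ref{lem:inacc}, it
suffices to annihilate all nodes by means of Lemma~\ref{lem:kill}.

Under (A2)(b), no edge is constant and distinct nodes satisfy $d_J=p$, so case (b) of the lemma applies.

Under (A2)(a), case (a) of the lemma applies if some $\lambda_j$ is zero. Otherwise, use in every coordinate
the same arc-length map, built from the functions $\phi_w$, and the same stable interval. If all $\phi_w$ are
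constant on that interval, case (a) applies again. If not, let $\cA$ be the set of nonconstant nodes. Two
members of $\cA$ that are equivalent in one coordinate are equivalent in all, with the same factor. Hence
$d_J\in\{0,p\}$ on $\cA$, and case (b) applies. The resulting functional vanishes on constants, so it also
annihilates the nodes outside $\cA$.

Finally, $2p+1<2^{p-1}$ for $p\ge5$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The following lemma uses ball growing, as in metric Ramsey theory \citep{bartal}, and the random-order proof
of the Caro--Wei bound \citep{alon}.

\begin{lemma}[A large separated subfamily]\label{lem:cover}
Let $L\ge2$ and $|H|=kL^d$. Every nonempty set $\cA$ of at most $W$ nodes has a subset of size at least
$|\cA|/(L^{d+1}W^{1/d})$ that satisfies condition {\rm(a)} or {\rm(b)} of Lemma~\ref{lem:kill}.
\end{lemma}

\begin{proof}
Let $\cA_0$ consist of the members of $\cA$ with a constant edge in $H$, and put $\cA_1=\cA\setminus\cA_0$. Split
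$H$ into $L$ equal parts, split each part in the same way, and continue to depth $d$. The resulting tree has at
most $L^d-1$ internal vertices. Each is a set $J$ with $|J|\ge kL\ge\max(L,k+1)$.

For $w\in\cA_1$ and a vertex $J$, define
\[
 n_J(w)=|\{v\in\cA_1:v\sim_Jw\}|,\qquad B_J(w)=\{v\in\cA_1:d_J(v,w)<L\}.
\]
A set of fewer than $L$ coordinates misses one of the children $J'$ of an internal vertex $J$. Hence
$|B_J(w)|\le L\max_{J'}n_{J'}(w)$. Descend from the root, always taking a child that maximizes $n_{J'}(w)$. The
counts along this path lie in $[1,W]$, so one of the $d$ steps multiplies the count by at most $W^{1/d}$. Thus
every $w\in\cA_1$ has an internal vertex $J$ with
\begin{equation}\label{eq:ratio}
 \frac{n_J(w)}{|B_J(w)|}\ge\frac1{LW^{1/d}} .
\end{equation}

Order $\cA_1$ uniformly at random. For an internal vertex $J$, let $w^*$ be the first element of $B_J(w)$, and put
$\cA_J=\{w\in\cA_1:w^*\sim_Jw\}$. Then $w\in\cA_J$ with probability $n_J(w)/|B_J(w)|$. If $v,w\in\cA_J$ and
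$d_J(v,w)<L$, then $v^*\in B_J(w)$ and $w^*\in B_J(v)$. This forces $v^*=w^*$, and so $v\sim_Jw$. Hence $\cA_J$ is
$L$-separated on $J$.

By~\eqref{eq:ratio}, $|\cA_0|+\sum_J\mathbb E|\cA_J|\ge|\cA|/(LW^{1/d})$. The left side has at most $L^d$ terms.
For some ordering, therefore, $\cA_0$ or one of the sets $\cA_J$ has the required size.
\end{proof}

We now prove the theorem.

\step{Step 1: the target.}
Put $B=L^{d+2}\lceil W^{1/d}\rceil$. By~\eqref{eq:cond} there are disjoint sets of coordinates $H_1,\ldots,H_B$,
each of size $kL^d$. Choose a hard function $g$ of $kL^d$ variables and set
\[
 f(x)=\prod_{b=1}^Bg(x_{H_b}).
\]
This function is of class $C^k$ and does not depend on the first layer. Given a first layer, freeze any
coordinates outside the $H_b$ at points of the corresponding sides of $Q$.

\step{Step 2: covering the nodes.}
For $b=1,2,\ldots,B$, apply Lemma~\ref{lem:cover} in the coordinates $H_b$ to the nodes not yet selected, and call
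the selected set $\cA_b$. If no nodes remain, put $\cA_b=\emptyset$. After $B$ rounds the number of unselected nodes
is at most
\[
 W\exp\{-B/(L^{d+1}W^{1/d})\}\le We^{-L}<1 .
\]
So every node belongs to some $\cA_b$.

Fix $\alpha\in(0,1/2]$ and put $\alpha'=\alpha/B$. Since $W<2^{L-1}$, Lemma~\ref{lem:kill} provides functionals
$\mu_b$ on $C^{\alpha'}(Q_{H_b})$ that annihilate $\cA_b$ and satisfy $\mu_b(g\circ\sigma)=1$. When $\cA_b$ is
empty, we take a normalized mixed difference.

\step{Step 3: the product functional.}
Let $h\in C^\beta(Q_{H_b}\times E)$, where $\beta>\alpha'$ and $E$ is any subset of a Euclidean space. A double
difference of $h$ with steps $x-x'$ and $u-u'$ is at most
\[
 2[h]_\beta\min(|x-x'|,|u-u'|)^\beta\le2[h]_\beta\,|x-x'|^{\alpha'}|u-u'|^{\beta-\alpha'}.
\]
Hence $\|h(\cdot,u)-h(\cdot,u')\|_{C^{\alpha'}}\le C\|h\|_{C^\beta}|u-u'|^{\beta-\alpha'}$. It follows that
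$u\mapsto\mu_b\{h(\cdot,u)\}$ lies in $C^{\beta-\alpha'}(E)$, with norm at most $C\|h\|_{C^\beta}$. Applying
$\mu_1,\ldots,\mu_B$ in turn therefore defines a bounded functional $\mu$ on $C^\alpha(Q)$, and
$\mu(f\circ\sigma)=1$.

Let $w\in\cA_b$ and $\Phi\in C^\alpha(\R)$. Applying $\mu_1$ to $\Phi\circ z_w$ removes the coordinates $H_1$ from
the node and replaces $\Phi$ by $t\mapsto\mu_1\{\Phi(t+z_{w,H_1})\}$. By the same bound with $E=\R$, this new outer
function lies in $C^{\alpha-\alpha'}(\R)$. After $b-1$ such steps the outer function still lies in
$C^{\alpha'}(\R)$, and $\mu_b$ then gives zero. Thus $\mu(\Phi\circ z_w)=0$ for every node, and
Lemma~\ref{lem:inacc} shows that $f$ is inaccessible.

\step{Step 4: choice of parameters.}
Write $u=\log p$, take $k$ and $W$ as in the theorem, and let $d=\lceil u/(8\log u)\rceil$. For large $p$ we have
$L\le u^2$, and so
\[
 L^{2d+2}\le p^{1/2}u^8,\qquad W^{1/d}\le p^{2/5}.
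\]
The right side of~\eqref{eq:cond} is then at most $2p^{19/20}u^8$, which is less than $p$ for large $p$. \qed

\medskip
Both proofs verify the hypothesis of Lemma~\ref{lem:inacc}, so Corollary~\ref{cor:mono} follows as well.

\section{The Wide Construction and the Excess-Risk Bound}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

The construction uses Kolmogorov's device of giving every grid cell an additive address, together with a
finite-difference form of the polarization gate used by \citet{huang}. Each coordinate carries two differences
rather than one. This allows the same nodes to be reused at every scale. In this subsection, constants $C$ depend
only on $p$, and lengths in $\R^3$ are measured in the $\ell_1$ norm.

For $y=(y_0,y_1,y_2)\in\R^3$, define
\[
 D(y)\Phi(t)=\Phi(t+y_0+y_1+y_2)-\Phi(t+y_0+y_1)-\Phi(t+y_0+y_2)+\Phi(t+y_0).
\]
These operators commute. If $\Phi$ has period $\omega$, then $D(y)\Phi$ depends only on $y$ modulo $\omega\Z^3$, and
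it vanishes when $y_1$ or $y_2$ lies in $\omega\Z$. Call such points $y$ \emph{silent}. For a family $\mathbf y$ of
curves $y^{jr}:[0,1]\to\R^3$, with $1\le j\le p$ and $r\in\{0,1\}$, put
\[
 \cN_{\mathbf y}\Phi(x)=\Big[\prod_{j=1}^p\big\{D(y^{j0}(x_j))+D(y^{j1}(x_j))\big\}\Phi\Big](0).
\]
Expanding the product gives a network~\eqref{eq:net} of width $8^p$. Its edges are sums of coordinates of the
curves, and its outer functions are $\pm\Phi$.

\begin{lemma}[One scale]\label{lem:scale}
Let the curves $\mathbf y$ be $A$-Lipschitz, and let $n\ge2$ be an integer. There are curves $\tilde{\mathbf y}$,
each satisfying
\[
 \|\tilde y-y\|_\infty\le C(A+1)/n,\qquad \Lip(\tilde y)\le3A+C/n,\qquad \TV(\tilde y)\le\TV(y)+C/n,
\]
with the following property. For every Lipschitz $g$ on $[0,1]^p$ there is a function $\Phi[g]$ on $\R$ such that
\[
 \|g-\cN_{\tilde{\mathbf y}}\Phi[g]\|_\infty\le C\Lip(g)/n,\qquad
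 \|\Phi[g]\|_\infty\le C\|g\|_\infty,\qquad
 \Lip(\Phi[g])\le Cn^{p+2}\|g\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $b$ equal one on $[-1/3,1/3]$, vanish outside $(-2/3,2/3)$, and be linear in between. The functions
$b_\nu(x)=b(nx-\nu)$, $0\le\nu\le n$, sum to one on $[0,1]$. The supports of $b_\nu$ and $b_{\nu+2}$ are separated by
a gap of length $2/(3n)$. Put
\[
 \omega=n^{-2},\qquad \lambda=\frac{\omega}{4p(n+1)^p},\qquad a_j(\nu)=4p\lambda(n+1)^{j-1}\nu .
\]
The addresses $a(\boldsymbol\nu)=\sum_ja_j(\nu_j)$ run once through the multiples of $4p\lambda$ in $[0,\omega)$.

Fix $j$ and $r$. For $\nu\equiv r\pmod2$, let $P_\nu\in\omega\Z^3$ be a lattice point nearest to $y^{jr}(\nu/n)$.
On the support of $b_\nu$, set
\[
 \tilde y^{jr}(x)=P_\nu+\big(a_j(\nu),\ \lambda,\ \lambda b_\nu(x)\big).
\]
In the gap that follows, move in a straight line to $P_\nu$, then to $P_{\nu+2}$ by changing one coordinate at a
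time, and then in a straight line to the next prescribed value. Traverse this path at constant speed. It consists of
silent points, and its length is at most $|y^{jr}\{(\nu+2)/n\}-y^{jr}(\nu/n)|+C\omega$. Before the first support and
after the last, keep the curve constant; it is silent there as well. The three bounds on $\tilde y$ follow.

Fix a Lipschitz function $\kappa$ on $[0,4p]$ with $\kappa(t)=t^{2p}/(2p)!$ for $t\le2p$ and $\kappa(4p)=0$. Let
$\Phi[g]$ have period $\omega$ and satisfy
\[
 \Phi[g]\{a(\boldsymbol\nu)+\lambda t\}=g(\boldsymbol\nu/n)\,\kappa(t),\qquad0\le t\le4p .
\]
It has the stated supremum and Lipschitz bounds. A $2p$-fold difference of $t^{2p}/(2p)!$ equals the product of its
steps, and every term of $\cN_{\tilde{\mathbf y}}\Phi[g]$ with a silent factor vanishes. Therefore
\[
 \cN_{\tilde{\mathbf y}}\Phi[g](x)=\sum_{\boldsymbol\nu}g(\boldsymbol\nu/n)\prod_jb_{\nu_j}(x_j),
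\]
which is within $C\Lip(g)/n$ of $g(x)$.
\end{proof}

Take $n_1$ large, depending only on $p$, and put $n_{\ell+1}=n_\ell^{2(p+3)}$. Start from $\mathbf y_0=0$, and obtain
$\mathbf y_\ell$ from $\mathbf y_{\ell-1}$ by Lemma~\ref{lem:scale} with $n=n_\ell$. Then
\[
 \Lip(\mathbf y_\ell)\le4^\ell,\qquad
 \|\mathbf y_\ell-\mathbf y_{\ell-1}\|_\infty\le C4^\ell/n_\ell,\qquad
 \TV(\mathbf y_\ell)\le C\sum_in_i^{-1}.
\]
The curves thus converge uniformly to continuous curves $\mathbf y$ of bounded variation. These define a first layer
that satisfies (A1) and does not depend on the target.

By scaling, assume $\|f\|_\infty\le1$ and $\Lip(f)\le1$. Set $\Psi_0=0$ and
\[
 g_\ell=f-\cN_{\mathbf y_\ell}\Psi_{\ell-1},\qquad
 \Psi_\ell=\Psi_{\ell-1}+\Phi[g_\ell],\qquad
 e_\ell=f-\cN_{\mathbf y_\ell}\Psi_\ell ,
\]
where $\Phi[g_\ell]$ is taken at scale $n_\ell$. We show by induction that $\Lip(\Psi_{\ell-1})\le n_\ell^{1/2}$,
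which is clear for $\ell=1$. If it holds up to $\ell$, then $\Lip(g_\ell)\le C4^\ell n_\ell^{1/2}$, and hence
\[
 \|e_\ell\|_\infty\le C4^\ell n_\ell^{-1/2},\qquad
 \|g_\ell-e_{\ell-1}\|_\infty\le C4^\ell n_\ell^{-1/2}.
\]
Because $n_1$ is large, this gives $\|g_\ell\|_\infty\le n_{\ell-1}^{-1/3}$ for $\ell\ge2$, while $g_1=f$. In both
cases $\|g_\ell\|_\infty\le1$, and so
\[
 \Lip(\Psi_\ell)\le n_\ell^{1/2}+Cn_\ell^{p+2}\le n_\ell^{p+3}=n_{\ell+1}^{1/2}.
\]
This completes the induction. For $\alpha=1/\{6(p+3)^2\}$ and $\ell\ge2$, interpolation between the supremum and
Lipschitz bounds yields
\[
 \|\Phi[g_\ell]\|_{C^\alpha}\le Cn_{\ell-1}^{-1/3}\,n_\ell^{\alpha(p+2)}=Cn_{\ell-1}^{-1/\{3(p+3)\}} .
\]
The right side is summable, so $\Psi_\ell$ converges in $C^\alpha(\R)$ to some $\Psi$. Since $e_\ell\to0$ uniformly,
$f=\cN_{\mathbf y}\Psi$. \qed

\subsection{Proof of Corollary~\ref{cor:risk}}

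The function $\psi(u)=\mathbb E\rho_{\tau_1}(\varepsilon-u)-\mathbb E\rho_{\tau_1}(\varepsilon)$ is convex and equals
$u^2/2$ on $[-\tau_1,1-\tau_1]$. Hence $\psi(u)\ge\min(|u|,\tau_1,1-\tau_1)^2/2$. The excess risk at each level is
nonnegative, so
\[
 \mathcal R(h)-\mathcal R(q)\ge K^{-1}\,\mathbb E\,\psi\{h_1(X)-f(X)\}.
\]
Let $\mathcal H_\Lambda$ be the convex set of networks $\cS_z\Phi$ with $\Lambda$-Lipschitz outer functions. The
integral $\int\psi(h_1-f)\,dP$ is convex and continuous in $h_1$. It is affine and weakly continuous in $P$, which
ranges over the compact convex set of probability measures on $[0,1]^p$. The minimax theorem of \citet{sion} and
property (I2) give, for every $a>0$,
\[
 \max_P\inf_{h_1\in\mathcal H_\Lambda}\int\psi(h_1-f)\,dP
 =\inf_{h_1\in\mathcal H_\Lambda}\max_x\psi\{h_1(x)-f(x)\}\ge c_a\Lambda^{-a}.
\]
Let $P_i$ attain the maximum for $\Lambda=2^i$, and let $X$ have the law $(6/\pi^2)\sum_{i\ge1}i^{-2}P_i$. This law
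does not depend on $a$. If $2^{i-1}\le\Lambda<2^i$, then every predictor with $h_1\in\mathcal H_\Lambda$ has excess
risk at least a constant times $i^{-2}2^{-ia/2}$, which is at least $c\Lambda^{-a}$. \qed

\end{document}
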